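# Recovery of Conformations in Cryo-EM: A Short Proof of a Corrected Multi-CryoGAN Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recovery guarantee of Multi-CryoGAN asserts that the distribution of cryo-electron microscopy (Cryo-EM) images determines any atomic distribution of nonnegative 3D shapes. We show that this statement is false in its published generality, as is the mutual-singularity result on which its proof rests. It fails even for uniform poses and compactly supported shapes. We then give a short, self-contained proof of a corrected statement. We assume that all shapes have compact support and that the true ones satisfy an explicit generic nondegeneracy condition. We also assume that the shift law has a characteristic function that is nonzero on a dense set, and that the contrast transfer functions form a compact family, smooth and nonzero at frequency zero. The reconstructed distribution need not be atomic, and the poses may have any density. The main step is a single differentiation across one common line. Examples show that none of the conditions on support, nondegeneracy, and shifts can be dropped.

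**Keywords:** Cryo-EM, Inverse problem, Identifiability, Common lines, Structural heterogeneity

## 1 Introduction

Cryo-EM records noisy projections of many copies of a molecule. Each copy has an unknown orientation and may be in a different conformation. Distribution-matching methods adjust a model of the conformations until its simulated images have the same law as the recorded ones. They are justified only if that law determines the conformations.

Gupta, Phan, Yoo, and Unser [8, Theorem 1] state such a guarantee for their method, Multi-CryoGAN. Their proof cancels the noise and then quotes [7, Theorem 4], according to which distinct shapes have mutually singular laws of noiseless images. All the geometry is contained in that citation.

The guarantee cannot be proved at its stated strength, because both it and the quoted result admit counterexamples (Section 5). In this paper, we prove a corrected version (Section 6). Its additional hypotheses are compact support, nondegeneracy of the true shapes, and conditions on the shifts and on the contrast transfer function (CTF). For the standard CTF, the last two follow from the hypotheses of [8] when the shifts and the defocus have bounded range.

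The idea of the proof is as follows. If two structures share many Fourier slices, and one of them is nondegenerate, then they share infinitely many slices through one fixed line. Differentiating across that line shows that a single orthogonal map matches all these slices, and analyticity does the rest. No pose has to be recovered, and no earlier identifiability theorem is used.

## 2 Related Work

**Recovery from the Law of the Projections.** Panaretos [13, Theorem 3.1] states mutual singularity for the pure projections of any two distinct centered, bounded, compactly supported shapes. His argument approximates couplings by piecewise-constant rotations and uses the theorems of Lusin and Strassen. Example 2 contradicts that statement. The strategy of separating shapes by their sets of projections is nevertheless his, and its application to mixtures is due to [8]. We keep this strategy, along with the cancellation of the noise used in [8].

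**Common Lines and Moments.** Common lines go back to van Heel [15] and Goncharov [6]. Lamberg [12] proves generic uniqueness for a single structure by the method of moments. Kurlberg and Zickert [11] do so for a curved Ewald sphere, by induction on Taylor coefficients at frequency zero. We use those coefficients only to remove the CTF and the shift. Balanov *et al.* [2] obtain generic identifiability from moments in a spherical-shell model, and list nonuniform poses, shifts, and mixtures among its open extensions. The fact that infinitely many known projections determine a compactly supported function is classical [9], and we include its one-line proof.

**Nondegeneracy.** In their study of the infinitesimal common-line method for continuously rotating samples, Elbau and Schmutz [4] introduce the notion of PB-asymmetry and interpret it through the centroids of cross-sections. Our condition is theirs, required in one direction instead of in all directions.

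## 3 Background and Preliminaries

### 3.1 Image-Formation Model

We write $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}\,dx$. A pose $\boldsymbol\theta\in SO(3)$ is identified with the orthonormal pair $(u,w)$ that spans the image plane. By the Fourier-slice theorem, the Fourier transform of the projection of $f$ is the *slice*

$$s_{f,u,w}(\omega)=\hat f(\omega_1u+\omega_2w),\qquad \omega\in\mathbb R^2. \tag{1}$$

A measurement is the element $y=y_{\rm clean}+n$ of $L_2(\mathbb R^2)$, where

$$\hat y_{\rm clean}(\omega)=\hat C_{\mathbf c}(\omega)\,e^{-i\mathbf t\cdot\omega}\,s_{f,u,w}(\omega). \tag{2}$$

The conformation $f$, the pose $\boldsymbol\theta$, the shift $\mathbf t$, the CTF parameter $\mathbf c$, and the noise $n$ are independent. Each CTF $\hat C_{\mathbf c}$ is a bounded function.

The *shape* of $f$ is $[f]=\{f\circ Q:Q\in O(3)\}$. We denote the law of $[f]$ by $\mathbb P_{\rm conf}$ and the law of $y$ by $\mathbb P_{\rm meas}$. For nonuniform poses, the law of $y$ depends on the representatives of the shapes, so we always start from a random $f$.

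### 3.2 The Multi-CryoGAN Guarantee

Theorem 1 of [8] concerns two atomic laws on nonnegative shapes in $L_2(\mathbb R^3)$. Its hypotheses are the following.

- (A1) The noise is defined pointwise, and its characteristic functional has no zero.
- (A2) The densities $p_{\boldsymbol\theta}$, $p_{\mathbf t}$, and $p_{\mathbf c}$ are bounded.
- (A3) CTFs with different parameters have no common zero.

Its conclusion is

$$\mathbb P^{\rm data}_{\rm meas}=\mathbb P^{\rm gen}_{\rm meas}\ \Longrightarrow\ \mathbb P^{\rm data}_{\rm conf}=\mathbb P^{\rm gen}_{\rm conf}. \tag{3}$$

## 4 Nondegenerate Structures

A *structure* is a nonzero, nonnegative, compactly supported function in $L_2(\mathbb R^3)$. Its Fourier transform is entire and is positive at the origin.

We call $g$ *nondegenerate* if there is a unit vector $v_0$ for which no nonzero $z\perp v_0$ satisfies

$$z\cdot\nabla\hat g(rv_0)=0\quad\text{for all }r\in\mathbb R. \tag{4}$$

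This property depends only on $[g]$. Up to a constant factor, the left side of (4) is the Fourier transform of $\tau\mapsto\int_{x\cdot v_0=\tau}(z\cdot x)\,g(x)$. The condition therefore says that the centroids of the cross-sections perpendicular to $v_0$ do not all lie in one plane containing the axis $\mathbb Rv_0$.

For instance, place sufficiently small balls at finitely many points that span $\mathbb R^3$. The result is nondegenerate, as one sees by choosing $v_0$ so that the points have different heights. Finite symmetry groups are thus allowed. Centered ellipsoids and bodies of revolution about an axis through the origin are degenerate.

Taking $v_0=e_3$ and differentiating (4) once and twice at $r=0$ gives the sufficient condition

$$\det\begin{pmatrix}\int x_1x_3\,g&\int x_2x_3\,g\\ \int x_1x_3^2\,g&\int x_2x_3^2\,g\end{pmatrix}\neq0. \tag{5}$$

It holds for the sum $g_0$ of two narrow bumps at $(\delta,0,\delta)$ and $(0,\delta,-\delta)$, with $\delta>0$. For any $g$, the determinant associated with $g+\epsilon g_0$ is then a nonzero polynomial in $\epsilon$. Hence (5) holds on an open dense subset of the structures supported in any given ball about the origin.

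## 5 Counterexamples

The examples concern the images before the CTF and the noise are applied. They are therefore valid for every choice of CTF and noise, whatever (A1) and (A3) require. We write $\beta$ for the indicator function of the unit ball and $d=u\times w$ for the viewing direction.

### 5.1 Unbounded Support

**Example 1.** Let $b$ be the square of a real Schwartz function that is nonzero at $0$ and whose Fourier transform is supported in $|\xi|\le1/2$. For $\epsilon\in\{-1,1\}^3$, put

$$f_\epsilon(x)=b(x)\Big(3+\sum_{j=1}^3\epsilon_j\cos2x_j\Big)\ge0.$$

The term containing $\epsilon_j$ has its spectrum in the unit balls centered at $\pm2e_j$. Every unit vector $d$ has a coordinate with $2|d_j|\ge2/\sqrt3>1$. The plane $d^\perp$ then misses the corresponding two balls, so the slice does not depend on $\epsilon_j$.

We now use the familiar parity construction. Draw $\epsilon$ uniformly subject to $\epsilon_1\epsilon_2\epsilon_3=1$ in one model, and subject to $\epsilon_1\epsilon_2\epsilon_3=-1$ in the other. Flipping $\epsilon_j$ exchanges the models, so their slices have the same law at every pose. Yet $f_\epsilon(0)/b(0)$ belongs to $\{2,6\}$ in the first model and to $\{0,4\}$ in the second, so they have no shape in common. **Thus (3) is false under (A1)–(A3), for every pose distribution.**

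Adding the same large multiple of a smooth $g_0$ to each $f_\epsilon$ preserves the argument and makes (5) hold.

### 5.2 Degenerate Structures

**Example 2.** The dumbbell $f_a=\beta(\cdot-a)+\beta(\cdot+a)$ has a projection that depends only on $(a\cdot u,a\cdot w)$. For uniform poses, this vector has a positive density on the disk of radius $|a|$. The law of the images of $f_{e_1}$ is therefore absolutely continuous with respect to that of $f_{2e_2}$. This contradicts the form of [7, Theorem 4] quoted in [8] and, after normalizing the mass, [13, Theorem 3.1].

For a suitable bounded pose density, the two laws are equal. The squared lengths of the two projected vectors are $1-d_1^2$ and $4(1-d_2^2)$. Choose $d$ in the positive octant so that this pair is uniform on $[0.85,0.95]^2$, and choose the in-plane angle uniformly. Then (3) fails with a single compactly supported shape on each side.

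Requiring both compact support and uniform poses does not restore (3).

**Proposition 1.** *For uniform poses, there are two atomic laws on centered, homogeneous solid ellipsoids in a fixed ball that have no atom in common and give the same law of slices.*

The laws in this proposition may have infinitely many atoms. Its proof is in Section 8 and is not used for the recovery theorem.

### 5.3 Band-Limited Shift Densities

**Example 3.** We adapt the classical failure of cancellation for convolutions [5, Chapter XV]. Let $p_{\mathbf t}$ be a bounded density whose Fourier transform is supported in the unit disk. Let $h(\tau)=\sum_kh_ke^{-ik\tau}$ be a nonzero, smooth, real, even periodic function that vanishes on $[-1,1]$. The $h_k$ are real and summable, with sum zero. Their positive and negative parts, after normalization, give two laws on the translates $g(\cdot-ke_1)$ of a structure $g$.

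Translation by $ke_1$ adds $k(u_1,w_1)$ to the shift. At a fixed pose, the Fourier transforms of the two laws of the total shift differ by a multiple of

$$\hat p_{\mathbf t}(\omega)\,h(\omega_1u_1+\omega_2w_1)=0.$$

The image laws are therefore equal. Take $g=g_0(\cdot-\tau_0e_1)$. For all but countably many $\tau_0$, its integer translates all satisfy (5) and have centroids at distinct distances from the origin. Hence (3) fails.

## 6 Theoretical Guarantee of Recovery

**Notations and Preliminaries.** We identify a slice of a structure with its sequence of Taylor coefficients at $0$, in the product space $\mathbb C^{\mathbb N}$. This sequence is continuous in the pose and measurable in the structure. When $\hat y$ is smooth near $0$, its derivatives there are measurable in $y$, since mollification expresses them as limits of continuous linear functionals.

We use the following *cancellation rule* in a separable Hilbert space. Let $Z$ be independent of $X$ and of $X'$, and let its characteristic functional be nonzero on a dense set. If $X+Z$ and $X'+Z$ have the same law, then so do $X$ and $X'$. Indeed, their characteristic functionals are continuous and agree on that dense set.

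**Theorem 1.** *Let $\mathbb P^{\rm data}_{\rm conf}$ and $\mathbb P^{\rm gen}_{\rm conf}$ be the shape laws of two random structures (nonzero, nonnegative, and compactly supported), imaged according to Section 3.1 with the same laws of $\mathbf t$, $\mathbf c$, and $n$. Suppose that $\mathbb P^{\rm data}_{\rm conf}$ is atomic and that its atoms are nondegenerate. Assume also that*

1. *the characteristic functional of the noise has no zero;*
2. *in each model the pose has a density, and the characteristic function of $\mathbf t$ is nonzero on a dense set;*
3. *the parameter $\mathbf c$ ranges over a compact set $\mathcal C$, and $(\mathbf c,\omega)\mapsto\hat C_{\mathbf c}(\omega)$ is smooth and nonzero near $\mathcal C\times\{0\}$.*

*Then the implication (3) holds.*

*Proof.* **Step 1: The measurements determine the law of the slice.** By the cancellation rule, $y_{\rm clean}$ has the same law in both models.

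For a function $Y$ that is smooth and nonzero near $0$, let $\kappa_m(Y)$ list $\log|Y(0)|$ and the real and imaginary parts of the derivatives of $\log(Y/Y(0))$ at $0$ of orders $1$ to $m$. Writing $s$ for the random slice, we turn (2) into a sum of independent vectors:

$$\kappa_m(\hat y_{\rm clean})=\kappa_m(\hat C_{\mathbf c})+\kappa_m(e^{-i\mathbf t\cdot\omega})+\kappa_m(s).$$

The first term is bounded, so its characteristic function is analytic and hence nonzero on a dense set. The second is $-\mathbf t$ padded with zeros. Both can be cancelled. Since $s(0)>0$, the vector $\kappa_m(s)$ determines the Taylor coefficients of $s$ up to order $m$. As $m$ is arbitrary, $s$ has the same law in both models.

**Step 2: A set of slices for each shape.** Fix a nondegenerate structure $g$, with $v_0$ as in Section 4. Consider the real linear forms

$$z\mapsto\operatorname{Re}\big(\alpha\,z\cdot\nabla\hat g(rv_0)\big),\qquad r\ne0,\quad\alpha\in\{1,i\},$$

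on the plane $v_0^\perp$. They have no common nonzero null vector, so two of them are independent. Call their parameters $(r_1,\alpha_1)$ and $(r_2,\alpha_2)$. For every structure $f$, define the analytic map

$$\psi_f:S^2\to\mathbb R^2,\qquad\psi_f(u)=\big(\operatorname{Re}(\alpha_1\hat f(r_1u)),\ \operatorname{Re}(\alpha_2\hat f(r_2u))\big).$$

The Jacobian of $\psi_g$ is analytic and is nonzero at $v_0$. The open set $V\subset S^2$ on which it is nonzero therefore has full measure. By the inverse function theorem, each fiber of $\psi_g$ in $V$ is discrete, hence countable. Put

$$A_g=\{s_{g,v,z}:v\in V,\ z\perp v,\ |z|=1\}.$$

This set is $\sigma$-compact, hence Borel.

**Step 3: The set $A_g$ identifies $[g]$.** We claim that, for every structure $f$,

$$\operatorname{Prob}_{\boldsymbol\theta}\big(s_{f,u,w}\in A_g\big)=\begin{cases}1,&[f]=[g],\\0,&[f]\ne[g].\end{cases} \tag{6}$$

If $f=g\circ Q$ with $Q\in O(3)$, then $s_{f,u,w}=s_{g,Qu,Qw}$, and $Qu\in V$ almost surely.

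Conversely, suppose that the probability is positive. By Fubini's theorem, there is a $u$ such that, for uncountably many unit vectors $w\perp u$,

$$\hat f(\omega_1u+\omega_2w)=\hat g(\omega_1v+\omega_2z)\quad\text{for all }\omega, \tag{7}$$

where $v\in V$ and the unit vector $z\perp v$ depend on $w$. In particular,

$$\psi_f(u\cos\tau+w\sin\tau)=\psi_g(v\cos\tau+z\sin\tau)\quad\text{for all }\tau. \tag{8}$$

Setting $\tau=0$ confines $v$ to one countable fiber, so a single $v$ serves for infinitely many $w$. For these $w$, differentiating (8) at $\tau=0$ gives

$$z=Lw,\qquad L=D\psi_g(v)^{-1}D\psi_f(u):u^\perp\to v^\perp.$$

The quadratic form $|Lw|^2-|w|^2$ vanishes on infinitely many lines of the plane $u^\perp$, so $L$ is an isometry. Extend it to $Q\in O(3)$ by setting $Qu=v$.

By (7), the entire function $\hat f-\hat g\circ Q$ vanishes on infinitely many planes through the origin. Each homogeneous term of its Taylor series is then divisible by infinitely many nonproportional linear forms, and so is zero. Thus $f=g\circ Q$, which proves (6).

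**Step 4: The weights.** Averaging (6) over the random structure gives, in either model,

$$\mathbb P_{\rm conf}(\{[g]\})=\operatorname{Prob}(s\in A_g).$$

By Step 1, the right side is the same in both models. Each atom of $\mathbb P^{\rm data}_{\rm conf}$ therefore has the same mass under $\mathbb P^{\rm gen}_{\rm conf}$. These masses sum to one, so the two laws are equal. $\square$

The condition on the shifts holds if they are bounded, Gaussian, or absent. The standard CTF has the form $E(\omega)\big(A\cos\gamma_{\mathbf c}(\omega)+\sin\gamma_{\mathbf c}(\omega)\big)$. Here $E$ is smooth near $0$, and $\gamma_{\mathbf c}$ is a polynomial without constant term that depends smoothly on $\mathbf c$. The value of this CTF at $0$ does not depend on $\mathbf c$, so (A3) forces it to be nonzero. Assumption 3 thus follows from (A3) when the defocus has bounded range. We do not claim that this restriction on the defocus is necessary.

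In two respects, Theorem 1 asks for less than [8]. The pose densities may be unbounded and may differ between the models. Also, $\mathbb P^{\rm gen}_{\rm conf}$ is not assumed to be atomic, which matters when it is produced by a neural network from a continuous latent variable.

## 7 Conclusion

The Multi-CryoGAN guarantee is false as published. It holds for compactly supported shapes when the true ones are nondegenerate and the imaging satisfies the assumptions of Theorem 1. The proof needs only the cancellation of independent summands and one derivative across a common line. Example 1, Proposition 1, and Example 3 show that compact support, nondegeneracy, and the condition on the shifts cannot simply be omitted. We have not decided whether (3) holds for finite mixtures of arbitrary structures under uniform poses, and we have not treated true laws that are nonatomic.

## References

1. Anderson, G.W.: A short proof of Selberg's generalized beta formula. Forum Math. 3, 415–417 (1991)
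2. Balanov, A., Bendory, T., Edidin, D., Katz, J., Kreymer, S., Sharon, N.: Provable method of moments for cryo-EM. arXiv:2610.17892 (2026)
3. Bonsall, F.F., Walsh, D.: Vanishing $\ell^1$-sums of the Poisson kernel, and sums with positive coefficients. Proc. Edinburgh Math. Soc. 32(3) (1989)
4. Elbau, P., Schmutz, D.: Uniqueness of angular velocity reconstruction in parallel-beam and diffraction tomography. arXiv:2510.18829 (2025)
5. Feller, W.: An Introduction to Probability Theory and Its Applications, vol. II, 2nd edn. Wiley (1971)
6. Goncharov, A.B.: Integral geometry and three-dimensional reconstruction of randomly oriented identical particles from their electron microphotos. Acta Appl. Math. 11, 199–211 (1988)
7. Gupta, H., McCann, M.T., Donati, L., Unser, M.: CryoGAN: A new reconstruction paradigm for single-particle cryo-EM via deep adversarial learning. IEEE Trans. Comput. Imaging 7, 759–774 (2021). Theorem numbering as quoted in [8]
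8. Gupta, H., Phan, T.H., Yoo, J., Unser, M.: Multi-CryoGAN: Reconstruction of continuous conformations in cryo-EM using generative adversarial networks. In: ECCV Workshops (2020)
9. Helgason, S.: The Radon Transform, 2nd edn. Birkhäuser (1999)
10. Kechris, A.S.: Classical Descriptive Set Theory. Springer (1995)
11. Kurlberg, P., Zickert, G.: Formal uniqueness in Ewald sphere corrected single particle analysis. arXiv:2104.05371 (2021)
12. Lamberg, L.: Unique recovery of unknown projection orientations in three-dimensional tomography. Inverse Probl. Imaging 2(4), 547–575 (2008)
13. Panaretos, V.M.: On random tomography with unobservable projection angles. Ann. Statist. 37(6A), 3272–3306 (2009)
14. Samko, S.G., Kilbas, A.A., Marichev, O.I.: Fractional Integrals and Derivatives. Gordon and Breach (1993)
15. van Heel, M.: Angular reconstitution: a posteriori assignment of projection directions for 3D reconstruction. Ultramicroscopy 21(2), 111–123 (1987)

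## 8 Supplementary: Proof of Proposition 1

We construct a nontrivial, absolutely summable linear relation among the slice laws of ellipsoids. Relations of this kind are known for Poisson kernels [3], which suggested the approach.

### Projections of Ellipsoids

Let $\Sigma$ be symmetric with eigenvalues $1<\lambda_1\le\lambda_2\le\lambda_3<2$. The ellipsoid $(\det\Sigma)^{-1/2}\beta(\Sigma^{-1/2}x)$ has Fourier transform $\hat\beta(\Sigma^{1/2}\xi)$, a fixed function of $\xi^\top\Sigma\xi$. Its slice thus depends only on the $2\times2$ matrix $[u\ w]^\top\Sigma[u\ w]$. For uniform poses, the law of this matrix is invariant under conjugation by rotations. It therefore suffices to find two mixtures that give the same law to its eigenvalues $\mu_1\le\mu_2$.

Let $K_\lambda$ be the law of $(\mu_1,\mu_2)$, and put $p(\tau)=\prod_j(\tau-\lambda_j)$. In an eigenbasis of $\Sigma$,

$$(\tau-\mu_1)(\tau-\mu_2)=\sum_jd_j^2\,\frac{p(\tau)}{\tau-\lambda_j}.$$

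For strictly increasing $\lambda$, this gives $d_j^2=(\lambda_j-\mu_1)(\lambda_j-\mu_2)/p'(\lambda_j)$. The pair $(d_1^2,d_2^2)$ has density $1/(2\pi|d_1d_2d_3|)$, so a change of variables yields the classical density [1]

$$K_\lambda(\mu)=\frac{\mu_2-\mu_1}{2\pi\sqrt{|p(\mu_1)p(\mu_2)|}},\qquad\lambda_1<\mu_1<\lambda_2<\mu_2<\lambda_3. \tag{9}$$

If $\lambda_1=\lambda_2<\lambda_3$, then $\mu_1=\lambda_1$ and $\mu_2=\lambda_3-(\lambda_3-\lambda_1)d_3^2$, where $|d_3|$ is uniform on $[0,1]$.

### A Space of Mixtures

Let $\Omega=\{1<\mu_1<\mu_2<2\}$, and extend functions on $\Omega$ by zero. For $\sigma\in[0,1]$ and real $h\in L_1(\Omega)$, define

$$T_\sigma h=\int_\Omega h(\lambda_1,\lambda_3)\,K_{(\lambda_1,\ \lambda_1+\sigma(\lambda_3-\lambda_1),\ \lambda_3)}\,d\lambda_1\,d\lambda_3.$$

In particular, $T_0h$ has the density

$$T_0h(\mu)=\int_{\mu_2}^2\frac{h(\mu_1,\ell)}{2\sqrt{(\ell-\mu_1)(\ell-\mu_2)}}\,d\ell. \tag{10}$$

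The reflection $(\mu_1,\mu_2)\mapsto(3-\mu_2,3-\mu_1)$ exchanges $T_\sigma$ and $T_{1-\sigma}$.

Let $\mathcal X$ consist of the functions $\phi=T_0h_0+T_1h_1$, normed by the infimum of $\|h_0\|_1+\|h_1\|_1$ over such representations. As a quotient of $L_1\oplus L_1$, it is a separable Banach space, and $\|\phi\|_1\le\|\phi\|_{\mathcal X}$. Writing $\operatorname{Var}$ for the total variation on $\mathbb R$, we have

$$\|\phi\|_{\mathcal X}\le C\int_1^2\big(\|\phi(\mu_1,\cdot)\|_1\,\operatorname{Var}\phi(\mu_1,\cdot)\big)^{1/2}\,d\mu_1. \tag{11}$$

To prove this, put $\chi=\phi(\mu_1,\cdot)$ and take its Marchaud half-derivative [14], normalized as

$$\nu(\ell)=\frac1{2\pi}\int_0^\infty\big(\chi(\ell)-\chi(\ell+\tau)\big)\tau^{-3/2}\,d\tau.$$

Since $\|\chi-\chi(\cdot+\tau)\|_1\le\min(2\|\chi\|_1,\tau\operatorname{Var}\chi)$, we get $\|\nu\|_1\le C(\|\chi\|_1\operatorname{Var}\chi)^{1/2}$. Also, $\nu$ vanishes for $\ell>2$, and

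$$\chi(\mu_2)=\int_{\mu_2}^\infty\nu(\ell)(\ell-\mu_2)^{-1/2}\,d\ell\quad\text{almost everywhere}.$$

Indeed, the two operations multiply the Laplace transform with kernel $e^{q\ell}$, $q>0$, by $\sqrt{q/\pi}$ and $\sqrt{\pi/q}$, respectively. By (10), the function $h(\mu_1,\ell)=2\sqrt{\ell-\mu_1}\,\nu(\ell)$ on $\Omega$ satisfies $T_0h=\phi$, which proves (11). By reflection, (11) also holds with the variables exchanged.

### Each Density (9) Belongs to $\mathcal X$

Put $\delta_j=(\mu_j-\lambda_j)(\lambda_{j+1}-\mu_j)$ for $j=1,2$. On its rectangle, $K_\lambda$ is $(\delta_1\delta_2)^{-1/2}$ times a function that is smooth up to the boundary.

Restrict $K_\lambda$ to the region $\delta_2\ge\delta_1$. For fixed $\mu_1$, the restriction has $L_1$ norm $O(\delta_1^{-1/2})$ and variation $O(\delta_1^{-1})$. The integrand in (11) is then $O(\delta_1^{-3/4})$, which is integrable. The region $\delta_1>\delta_2$ is treated with the variables exchanged. Hence $K_\lambda\in\mathcal X$, with a norm that is locally bounded on the set of strictly increasing $\lambda$.

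By Scheffé's lemma, $\lambda\mapsto K_\lambda$ is continuous into $L_1$ on that set. It is therefore Borel into $\mathcal X$, because a continuous injection between Polish spaces maps Borel sets to Borel sets [10, Theorem 15.1]. Consequently, for $0<\sigma<1$ and $h\in C_c^\infty(\Omega)$, the integral that defines $T_\sigma h$ is a Bochner integral in $\mathcal X$.

### Passage to the Endpoints

Fix $h\in C_c^\infty(\Omega)$. We show that $T_\sigma h\to T_0h$ in $\mathcal X$ as $\sigma\to0$.

For $0\le a_1<a_2\le1$, let $h_a$ be the density of the image of $h(\lambda_1,\lambda_3)\,d\lambda_1d\lambda_3$ under the linear map

$$(\lambda_1,\lambda_3)\mapsto\big(\lambda_1+a_1(\lambda_3-\lambda_1),\ \lambda_1+a_2(\lambda_3-\lambda_1)\big).$$

This map sends $\Omega$ into itself and has determinant $a_2-a_1$. Thus $\|h_a\|_1=\|h\|_1$ and $\|\nabla h_a\|_1\le C_h/(a_2-a_1)$. By (11) and the Cauchy–Schwarz inequality, $a\mapsto h_a$ is continuous into $\mathcal X$, and $\|h_a\|_{\mathcal X}\le C_h'(a_2-a_1)^{-1/2}$.

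The laws $K_\lambda$ make sense for all real spectra and are equivariant under increasing affine maps of the line. Hence $T_\sigma h=\int h_a\,K_{(0,\sigma,1)}(da)$. Substituting $a=(\sigma\rho_1,\ \sigma+(1-\sigma)\rho_2)$ in (9) gives

$$T_\sigma h=\int_{(0,1)^2}\frac{(a_2-a_1)\,h_a}{2\pi\sqrt{(1-a_1)a_2}}\ \frac{d\rho_1\,d\rho_2}{\sqrt{\rho_1(1-\rho_1)\rho_2(1-\rho_2)}}.$$

This formula also holds at $\sigma=0$, where integration in $\rho_1$ leaves the correct density $1/(2\sqrt{1-\rho_2})$. For $\sigma\le1/2$, the first fraction is uniformly bounded in $\mathcal X$. Dominated convergence proves the claim. By reflection, $T_\sigma h\to T_1h$ as $\sigma\to1$.

### The Linear Relation

Fix a strictly increasing triple $\lambda^*$ in $(1,2)$. Let $\mathcal D$ be the closed absolutely convex hull in $\mathcal X$ of the $K_\lambda$, where $\lambda$ runs over all other such triples.

For $h\in C_c^\infty(\Omega)$ with $\|h\|_1\le1$ and for $0<\sigma<1$, the Bochner integral $T_\sigma h$ belongs to $\mathcal D$. So do its limits $T_0h$ and $T_1h$. By density and convexity, $\mathcal D$ contains the unit ball of $\mathcal X$.

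From any $\phi\in\mathcal X$, we can therefore subtract a finite combination of these $K_\lambda$, with coefficients of total absolute value at most $\|\phi\|_{\mathcal X}$, and leave a remainder of norm at most $\|\phi\|_{\mathcal X}/2$. Starting from $K_{\lambda^*}$ and iterating, we obtain

$$K_{\lambda^*}=\sum_k\eta_kK_{\lambda^k},\qquad\sum_k|\eta_k|<\infty,\qquad\lambda^k\ne\lambda^*.$$

The signed measure that puts mass $1$ at $\lambda^*$ and masses $-\eta_k$ at the $\lambda^k$ is nonzero. Its total mass is zero, because every $K_\lambda$ has mass one. Its positive and negative parts, after normalization, are two atomic laws with no common atom that give the same mixture of the $K_\lambda$. Different spectra give different shapes, so Proposition 1 follows. $\square$
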